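# Penalty-Enforced Computation: Threshold Problems for One-Counter and Integer-Weighted Markov Decision Processes Are Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

Many safety requirements concern one running total, such as a battery level or a budget of violations. The standard model is a Markov decision process (MDP) with one counter. Its optimal termination probability can be approximated, but whether it can be compared exactly with a rational threshold has remained open. The strongest lower bound known to us is hardness for the Positivity problem, whose decidability is itself unknown. With penalties like those that Leahy, Mann, and Serlin use for safe task composition, we i) prove that the problem is undecidable, for strict and non-strict thresholds; ii) prove the same for termination times, energy and budget constraints, partial and conditional expectations, and conditional value-at-risk; and iii) extend the result to reachability in MDPs with two possible environments.

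## 1 Introduction

Consider a robot that gains and spends charge as it moves through a finite, fully observed environment. A designer may ask whether some policy keeps the battery from running out with probability at least 1/2. This is the quantitative termination problem for the one-counter MDPs of Brázdil et al. [3]. Similar questions arise in queue control and risk-averse planning. We show that no algorithm answers them.

Our approach has a parallel in task composition. Leahy, Mann, and Serlin [1] perform Boolean logic on value functions while controlling which behavior an optimal policy selects. They arrange penalties as powers of a single multiplier, and they keep a separate value function for each negated task. We use similar devices to make value iteration run a program.

The obstacle is that an MDP can maximize but cannot minimize. Every successful test in the program therefore adds a small gain to all values. These gains arrive at irregular times, so their sum cannot simply be written into a rational threshold. Our main step is to cancel each gain *in advance*, using a penalty from exactly the right tier of the hierarchy.

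**Contributions:** (1) We construct an MDP in which a weighted sum of optimal finite-horizon values is zero if a given program runs forever, and has a prescribed sign otherwise. (2) We deduce that the threshold problems for one-counter and integer-weighted MDPs listed in Sec. 2.2 are undecidable. (3) We obtain the same conclusion for two-environment MDPs.

**Related work:** This paper is closest to Piribauer and Baier [6]. They prove Positivity-hardness for the objectives in Sec. 2.2 and leave decidability open. We borrow their use of paired states and their scheme of loading the counter at random and then counting down. Their threshold is the value of one simple policy, and the recurrence they encode is linear.

Balaji et al. [10] simulate counter programs by value iteration, proving EXPTIME-completeness for a given binary horizon. The removal of subtraction through a common offset is their idea. They compare values that share this offset, so its size does not matter. A threshold problem requires control of the offset itself, which is what our penalties provide.

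On the positive side, almost-sure termination is decidable [3]. Termination probabilities, termination times, and partial and conditional expectations can be approximated [4, 5, 7]. Conditional expectations and budget constraints are decidable for nonnegative weights [8, 9]. Undecidability was known with a stack [12], partial observation [13], or non-rectangular uncertainty [16]. Our program model follows Minsky [17] and Conway [18]. Storing an integer in an exponent is standard for piecewise-affine systems [19].

## 2 Problem formulation

### 2.1 Markov decision processes and value iteration

An MDP \(\mathcal M=\langle\mathcal S,\mathcal A,\tau\rangle\) has finitely many states and actions and rational transition probabilities \(\tau(s,a,s')\). Policies may randomize and use the whole history. Given a rational terminal reward \(r:\mathcal S\to[-1,1]\), define

\[
V_0=r,\qquad V_{n+1}(s)=\max_a\sum_{s'}\tau(s,a,s')V_n(s').\tag{1}
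\]

Then \(V_n(s)\) is the largest expected reward of the state occupied after exactly \(n\) steps from \(s\). For a distinguished state \(o\) and \(0<\lambda<1\), put

\[
F_\lambda=\sum_{n\ge0}\lambda^nV_n(o).
\]

In a *weighted* MDP, an action produces a random pair consisting of a successor and an integer weight. Let \(W_n\) be the sum of the first \(n\) weights. If the execution ends in an absorbing state of weight zero, let \(W\) be its total weight.

A *one-counter* MDP has weights in \(\{-1,0,1\}\). We start the counter at 1, so the termination time is \(T=\inf\{n:1+W_n=0\}\). Other conventions for placing weights are obtained by subdividing every step, which multiplies \(T\) by a constant.

### 2.2 Counter and risk objectives

We consider the following optimal values over all policies.

1. *Termination probability:* the supremum, or the infimum, of \(\Pr(T<\infty)\).
2. *Termination time:* the infimum of \(\mathbb E[T]\).
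3. *Energy:* the supremum of \(\Pr(W_n\ge0\text{ for all }n)\).
4. *Budget:* the supremum of \(\Pr(W\ge0)\).
5. *Partial expectation:* the supremum of \(\mathbb E[W\cdot\mathbf 1\{\text{goal reached}\}]\).
6. *Conditional expectation:* the supremum of \(\mathbb E[W\mid\text{goal reached}]\).
7. *Conditional value-at-risk (CVaR):* the supremum of the mean of the worst half of outcomes. This mean is \(2\int_0^{1/2}Q_W(u)\,du\), where \(Q_W\) is the quantile function of \(W\).

In our instances, the relevant quantity is well defined under every policy.

### 2.3 Problem definition

**Problem 1.** Given a one-counter MDP and a rational \(\vartheta\), decide whether the optimal termination probability is \(>\vartheta\) (the strict version) or \(\ge\vartheta\) (the non-strict version).

**Problem 2.** Decide the same comparisons for objectives 2–7.

### 2.4 Residue programs

We reduce from the following form of the halting problem.

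**Definition 1 (Residue program).** A residue program consists of a modulus \(p\ge1\), nonnegative integers \(\alpha_j,\beta_j\) for \(0\le j<p\), a set \(H\) of residues, and an integer \(m_0\ge0\). Define

\[
g(pk+j)=\alpha_jk+\beta_j,\qquad m_{t+1}=g(m_t).
\]

The program *halts* if \(m_t\bmod p\in H\) for some \(t\). The sequence \((m_t)\) is infinite in either case.

**Lemma 1.** Halting of residue programs is complete for the recursively enumerable (r.e.) sets.

All proofs are in the Supplementary Material.

## 3 Penalty-enforced computation

Fix a residue program, a rational \(\lambda\in(0,1]\), and a sign \(\sigma\in\{+1,-1\}\). Define the *penalty multiplier* \(C\) and the *tier ratio* \(\rho\) by

\[
C=2p+5,\qquad \rho=(\lambda/C)^2.
\]

One *round* of the simulation takes two applications of (1). A gain in round \(n\) will enter \(F_\lambda\) with weight proportional to \(\rho^n\). Hence a penalty of \(\rho^m\) now cancels a gain of 1 that arrives \(m\) rounds later. We arrange that the waiting time \(m\) is always known beforehand, so that this penalty can be computed.

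### 3.1 Registers and the penalty hierarchy

The rounds are grouped into *epochs*. Epoch \(t\) consists of rounds \(n_t+i\) for \(0\le i\le m_t\), where \(n_0=0\) and \(n_{t+1}=n_t+m_t+1\). Let \(b_n=1\) in the last round of each epoch and \(b_n=0\) otherwise. Put

\[
\eta_j=1-\sigma\mathbf 1\{j\in H\},\qquad c_0=1,\qquad c_{t+1}=\eta_{\,m_t\bmod p}.
\]

The factor \(c_t\) scales the penalty in epoch \(t\). After a halting residue, the penalty is waived if \(\sigma=+1\) and doubled if \(\sigma=-1\).

Table 1 defines the registers. They are a constant \(e\), a clock \(y\), a penalty \(z\), and work registers \(w^\theta_{j,h}\) for \(\theta\in\{1/2,\rho\}\) and \(0\le j,h<p\). The work registers prepare the next epoch's clock and penalty. Each register \(\xi\) has two linear update forms, \(L^0_\xi\) and \(L^1_\xi\).

**Table 1: Registers.** Congruences are modulo \(p\).

| Register \(\xi\) | Value in round \(n_t+i\) | \(L^0_\xi\) | \(L^1_\xi\) |
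|---|---|---|---|
| \(e\) | \(1\) | \(e\) | \(e\) |
| \(y\) | \(2^{i-m_t}\) | \(2y\) | \(\sum_j w^{1/2}_{j,j}\) |
| \(z\) | \(c_t\rho^{m_t}\mathbf 1\{i=0\}\) | \(0\) | \(\sum_j\eta_jw^\rho_{j,j}\) |
| \(w^\theta_{j,0}\) | \(\theta^{\alpha_j\lfloor i/p\rfloor+\beta_j}\mathbf 1\{i\equiv0\}\) | \(\theta^{\alpha_j}w^\theta_{j,p-1}\) | \(\theta^{\beta_j}e\) |
| \(w^\theta_{j,h}\), \(h\ge1\) | \(\theta^{\alpha_j\lfloor i/p\rfloor+\beta_j}\mathbf 1\{i\equiv h\}\) | \(w^\theta_{j,h-1}\) | \(0\) |

Write \(\xi_n\) for the value of \(\xi\) in round \(n\), and \(x_n\) for the vector of these values.

**Lemma 2.** For every round \(n\) and register \(\xi\):

- (a) \(b_n=\max\{0,\,2y_n-e_n\}\);
- (b) \(\xi_{n+1}=L^{b_n}_\xi(x_n)\);
- (c) both \(L^0_\xi(x_n)\) and \(L^1_\xi(x_n)\) lie in \([0,2]\).

### 3.2 Penalties for testing and selection

The MDP has two layers. Layer \(X\) contains \(o\) and states \(X^+_\xi,X^-_\xi\) for every register. Layer \(Y\) contains \(Y^+_\xi,Y^-_\xi\) for every register and for one additional symbol \(b\). Every action leads to the opposite layer. As with the negated tasks in [1], each quantity and its negation have separate values.

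An action is specified by a linear form \(f=\sum_\xi f_\xi\xi\) with \(\sum_\xi|f_\xi|\le C\). For each \(\xi\), it moves with probability \(|f_\xi|/C\) to the copy of \(\xi\) that has the sign of \(f_\xi\). The remaining probability is divided equally between the two copies of \(e\).

Suppose that the copies of each \(\xi\) in the opposite layer have values \(\Delta\pm\delta v_\xi\), for some vector \(v\). Then the action has value

\[
\Delta+\frac{\delta}{C}f(v).\tag{2}
\]

**Table 2: Actions.**

| State | First action | Second action |
|---|---|---|
| \(Y^\pm_\xi\), \(\xi\ne b\) | \(\pm\xi-z\) | \(\pm\xi-z+(2y-e)\) |
| \(Y^+_b\) | \(-z\) | \(-z+2(2y-e)\) |
| \(Y^-_b\) | \(-z\) | \(-z\) |
| \(X^\pm_\xi\) | \(\pm L^0_\xi-2b\) | \(\pm L^1_\xi-2(e-b)\) |
| \(o\) | \(0\) | \(0\) |

The terminal reward is \(r(X^\pm_\xi)=\pm\xi_0\), and \(r=0\) elsewhere. Since \(c_0=1\), it lies in \([-1,1]\).

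Layer \(Y\) tests the clock. A maximum can produce \(b\) but not \(-b\), so this layer adds \(b\) to every value. It also charges the penalty \(z\). Layer \(X\) selects the update. It penalizes the wrong update by 2, which outweighs any advantage that update could offer.

**Lemma 3.** Let \(\Delta_n=\sum_{k<n}C^{-2k-1}(b_k-z_k)\). For all \(n\ge0\),

\[
V_{2n}(X^\pm_\xi)=\Delta_n\pm C^{-2n}\xi_n,\qquad V_{2n}(o)=\Delta_n,\qquad V_{2n+1}(o)=0.
\]

### 3.3 Theoretical analysis

The first theorem says that gains and penalties cancel exactly unless the program halts.

**Theorem 1.** Let \(\lambda<1\). If the program does not halt, then \(F_\lambda=0\). If it halts, then \(\sigma F_\lambda>0\).

Taking \(\lambda=1\) gives a result that involves no counter. For Markov chains, the corresponding question is Positivity-hard [11].

**Theorem 2.** Given an MDP, an initial state, and a target set, it is undecidable whether there are a policy and a time \(n\) such that the state at time \(n\) is in the target with probability greater than \(1/2\).

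A counter can supply a random horizon, which turns \(F_\lambda\) into a single optimal value. This settles Problems 1 and 2.

**Theorem 3.** For both maximal and minimal termination probability, the strict version of Problem 1 is r.e.-complete and the non-strict version is co-r.e.-complete. Hardness holds with \(\vartheta=1/2\) and two actions per state.

**Theorem 4.** For each of objectives 2–7, both versions of Problem 2 are undecidable. This holds with weights in \(\{-1,0,1\}\), two actions per state, and a fixed threshold.

**Remark 1.** The number of states depends only on \(p\). Starting from a universal two-counter machine therefore gives undecidability for a fixed number of states.

## 4 Extension to multiple environments

The task algebras in [1, 2] require all tasks to share their dynamics. Without this requirement, the conjunction of two reachability tasks becomes a *two-environment MDP* [14]. There are two transition functions on the same states and actions. One governs the whole execution, and the policy is not told which. The value is

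\[
\sup_\pi\ \min_{i\in\{1,2\}}\ \Pr\nolimits^\pi_i(\text{goal reached}).
\]

One can decide whether this value is 1, and one can approximate it [14, 15].

**Theorem 5.** It is undecidable whether the value of a two-environment MDP is \(>19/42\), and also whether it is \(\ge19/42\). The same holds when the minimum is replaced by the average.

In the proof, the logarithm of the likelihood ratio between the environments serves as the counter.

## 5 Limitations

Our non-halting instances lie exactly on the threshold, so the results do not affect approximation algorithms. The construction needs a choice of actions and says nothing about the Positivity problem itself. The counter reductions use weights of both signs. We have not tried to minimize the number of states, and models with a single control state are not covered.

## 6 Conclusion and future work

One counter suffices to make exact threshold questions undecidable in fully observed MDPs. Penalties serve two purposes in the proof: they exclude incorrect updates, and they cancel the gains caused by tests. It would be useful to identify restrictions on the transition graph that restore decidability while allowing the counter to move in both directions.

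**Broader impact.** A verifier that always terminates on these safety specifications must allow a tolerance, restrict its models, or sometimes return no verdict.

## A Supplementary Material

### A.1 Choice of the penalty multiplier

We check that every form in Table 2 has absolute coefficient sum at most \(C\). In layer \(Y\), this sum is at most 7. Every power of \(\theta\) in Table 1 is at most 1, and \(0\le\eta_j\le2\). The sum is therefore at most 2 for \(L^0_\xi\) and at most \(2p\) for \(L^1_\xi\). In layer \(X\), it is then at most \(2p+4\).

Thus \(C=2p+5\) suffices. These bounds use only \(\rho\le1\), so defining \(\rho\) from \(C\) is not circular. All probabilities and rewards are rational and computable from the program.

### A.2 Proof of Lemma 1

There is a deterministic two-counter machine whose halting problem, on a given initial configuration, is r.e.-complete [17]. Each instruction halts, increments a counter, or tests a counter and decrements it if it is positive.

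Number the instructions \(0,\dots,d-1\), and let \(p=6d\). Encode instruction \(\ell\) with counters \(a_1,a_2\) as

\[
m=d\,2^{a_1}3^{a_2}+\ell.
\]

Write \(2^{a_1}3^{a_2}=6k+u\) with \(0\le u<6\). Then \(m=pk+j\), where \(j=du+\ell\). The residue \(j\) determines \(\ell\) and \(u\). Moreover, \(a_1>0\) exactly when \(2\mid u\), and \(a_2>0\) exactly when \(3\mid u\).

Hence \(j\) determines the next instruction \(\ell'\) and the factor \(\kappa\in\{1,2,3,\frac12,\frac13\}\) by which \(2^{a_1}3^{a_2}\) changes. For a halting instruction, take \(\kappa=1\) and \(\ell'=\ell\), and put \(j\) in \(H\).

Both \(6\kappa\) and \(\kappa u\) are nonnegative integers. With \(\alpha_j=6d\kappa\) and \(\beta_j=d\kappa u+\ell'\), the next configuration has code \(g(m)\). This proves hardness. Membership follows by running the program. ∎

### A.3 Proof of Lemma 2

Let \(n=n_t+i\).

(a) If \(i<m_t\), then \(y_n\le1/2\). If \(i=m_t\), then \(y_n=1\).

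(c) Among the diagonal registers \(w^\theta_{j,j}\), only the one with \(j=i\bmod p\) is nonzero. Its value is

\[
\theta^{\alpha_j\lfloor i/p\rfloor+\beta_j}=\theta^{g(i)}.\tag{3}
\]

All registers other than \(z\) lie in \([0,1]\), and no update form reads \(z\). The bounds now follow from Table 1.

(b) Suppose \(i<m_t\). Increasing \(i\) by one doubles \(y\), makes \(z\) zero, and shifts the work registers cyclically in \(h\). The exponent increases by \(\alpha_j\) exactly when \(h\) wraps from \(p-1\) to 0. These are the updates \(L^0\).

Suppose \(i=m_t\). By (3), the updates \(L^1\) set \(y\) to \(2^{-m_{t+1}}\) and \(z\) to \(c_{t+1}\rho^{m_{t+1}}\). They reset the work registers to their values for \(i=0\). This is the first round of epoch \(t+1\). ∎

### A.4 Proof of Lemma 3

The layers alternate and \(r\) vanishes on \(Y\). By induction, \(V_{2n}\) vanishes on \(Y\) and \(V_{2n+1}\) vanishes on \(X\). In particular, \(V_{2n+1}(o)=0\).

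The other two identities hold for \(n=0\) by the definition of \(r\). Assume them for \(n\), and put \(\delta=C^{-2n-1}\). Equation (2) and Lemma 2(a) give

\[
\begin{aligned}
V_{2n+1}(Y^\pm_\xi)&=\Delta_n+\delta(\pm\xi_n-z_n+b_n)=\Delta_{n+1}\pm\delta\xi_n\qquad(\xi\ne b),\\
V_{2n+1}(Y^+_b)&=\Delta_n+\delta(-z_n+2b_n)=\Delta_{n+1}+\delta b_n,\\
V_{2n+1}(Y^-_b)&=\Delta_n-\delta z_n=\Delta_{n+1}-\delta b_n.
\end{aligned}
\]

So (2) applies to actions into layer \(Y\), with offset \(\Delta_{n+1}\) and vector \((x_n,b_n)\). It gives \(V_{2n+2}(o)=\Delta_{n+1}\) and

\[
V_{2n+2}(X^\pm_\xi)=\Delta_{n+1}+\frac{\delta}{C}\max\bigl\{\pm L^0_\xi(x_n)-2b_n,\ \pm L^1_\xi(x_n)-2(1-b_n)\bigr\}.
\]

By Lemma 2(c), the two update values differ by at most 2. For either sign, the unpenalized term therefore attains the maximum. By Lemma 2(b), that term is \(\pm\xi_{n+1}\). ∎

### A.5 Proof of Theorems 1 and 2

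In epoch \(t\), the bit \(b\) is nonzero only in the last round, and \(z\) can be nonzero only in the first. Hence

\[
\sum_{k=n_t}^{n_t+m_t}\rho^k(b_k-z_k)=\rho^{n_t+m_t}-\rho^{n_t}c_t\rho^{m_t}=(1-c_t)\rho^{n_t+m_t}.\tag{4}
\]

Here \(1-c_0=0\) and \(1-c_{t+1}=\sigma\mathbf 1\{m_t\bmod p\in H\}\).

Let \(\lambda<1\). By Lemma 3 and absolute convergence,

\[
\begin{aligned}
F_\lambda=\sum_n\lambda^{2n}\Delta_n
&=\sum_kC^{-2k-1}(b_k-z_k)\frac{\lambda^{2k+2}}{1-\lambda^2}\\
&=\frac{\lambda^2}{C(1-\lambda^2)}\sum_t(1-c_t)\rho^{n_t+m_t}.
\end{aligned}
\]

If the program does not halt, every term of the last sum is zero. Otherwise some term is nonzero, and every nonzero term has sign \(\sigma\). This proves Theorem 1.

For Theorem 2, take \(\lambda=1\) and \(\sigma=+1\). Then \(C\Delta_n=\sum_{k<n}\rho^k(b_k-z_k)\). If the program does not halt, complete epochs contribute zero by (4), and an incomplete epoch contributes at most zero. If it halts, \(\Delta_n\) is positive at the end of the first epoch with \(c_t=0\). So some \(V_n(o)\) is positive exactly when the program halts.

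Now split every state \(s\) into a marked and an unmarked copy with identical actions. On entering \(s\), choose the marked copy with probability \((1+r(s))/2\). Start in the unmarked copy of \(o\), and let the target be the set of marked states. By (1), the optimal probability of being in the target at time \(n\ge1\) is \((1+V_n(o))/2\). ∎

### A.6 Proof of Theorems 3 and 4

Take the MDP \(\mathcal M\) of Theorem 1 with \(\lambda=1/4\), and write \(F=F_{1/4}\). Given two distributions \(\nu_+,\nu_-\) on \(\{-1,0,1\}\), build a weighted MDP as follows.

- The initial state is *load*. With probability \(1/2\), it loops with weight \(+1\). Otherwise it moves to \(o\) with weight 0.
- In a state \(s\) of \(\mathcal M\), action \(a\) follows \(\tau(s,a,\cdot)\) with probability \(1/2\), with weight \(-1\).
- With the remaining probability \(1/2\), the action moves to an absorbing state *exit* with a random weight \(Z\). This exit is *marked* with probability \((1+r(s))/2\). The law of \(Z\) is \(\nu_+\) for a marked exit and \(\nu_-\) otherwise.

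Let \(N\) count the loops at *load*, and let \(J\) count the moves within \(\mathcal M\). Under every policy,

\[
\Pr(N=n,\,J=j)=2^{-n-j-2},\qquad W=N-J+Z.
\]

Consequently \(\mathbb E[N]=1\) and \(\Pr(N-J=k)=2^{-|k|}/3\). The events \(N>J\), \(N=J\), and \(N<J\) each have probability \(1/3\). Also \(\mathbb E\max\{N-J,0\}=2/3\).

Let \(q(\pi)\) be the probability under policy \(\pi\) that \(N=J\) and the exit is marked.

**Lemma 4.** \(\max_\pi q(\pi)=1/6+F/8\).

*Proof.* The probability of leaving \(\mathcal M\) does not depend on the state or action. Conditioned on \(N=J=n\), the states visited in \(\mathcal M\) therefore form an \(n\)-step execution from \(o\) under some policy. The exit is then marked with probability at most \((1+V_n(o))/2\).

One policy attains all these bounds at once. In state \(s\) with accumulated weight \(k\ge1\), it chooses an action attaining \(V_k(s)\) in (1). Thus

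\[
\max_\pi q(\pi)=\sum_{n\ge0}4^{-n-1}\,\frac{1+V_n(o)}2=\frac16+\frac F8.\qquad∎
\]

We now express each objective through \(q=q(\pi)\). A number denotes a point mass, and \(U\) denotes the uniform distribution on \(\{-1,1\}\).

**Budget, energy, and minimal termination probability.** Take \(\nu_+=0\) and \(\nu_-=-1\). Then \(W\ge0\) exactly when \(N>J\), or when \(N=J\) and the exit is marked. So \(\Pr(W\ge0)=1/3+q\).

The partial sums first rise and afterwards never increase. They all stay nonnegative exactly when \(W\ge0\), and termination occurs exactly when \(W<0\). The budget and energy values are therefore \(1/2+F/8\). The minimal termination probability is \(1/2-F/8\).

**Maximal termination probability.** Take \(\nu_+=-1\) and \(\nu_-=0\). The termination probability is \(\Pr(W<0)=1/3+q\). Its maximum is \(1/2+F/8\).

**Termination time.** In the preceding instance, replace *exit* by a state *drain* that loops with weight \(-1\). An exit with \(Z=0\) enters *drain* directly. An exit with \(Z=-1\) reaches it after one further step of weight 0.

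Up to termination there are \(N\) increments, one step into \(o\), and \(N+1\) decrements. There is one more step of weight 0 exactly when \(N-J+Z\ge0\), which has probability \(2/3-q\). Hence \(\mathbb E[T]=4+2/3-q\), with minimum \(9/2-F/8\).

**Partial expectation.** Take \(\nu_+=U\) and \(\nu_-=0\). At *exit*, let the policy choose, at weight 0, between an absorbing goal and an absorbing failure state. The best choice earns \(\max\{W,0\}\).

For an integer \(k\), adding a sample of \(U\) changes the expectation of \(\max\{k,0\}\) only when \(k=0\), and then by \(1/2\). Thus \(\mathbb E\max\{W,0\}=2/3+q/2\). The optimum is \(3/4+F/16\).

**Conditional expectation.** Enter the preceding instance with probability \(4/7\). Otherwise move directly to the goal with weight \(-1\). The optimal partial expectation is now \(F/28\), and it is attained. Every policy reaches the goal with probability in \([3/7,1]\).

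If \(F>0\), some policy has positive conditional expectation. If \(F=0\), the optimal conditional expectation is 0. If \(F<0\), every policy has conditional expectation at most \(F/28\). So the optimum has the sign of \(F\).

**CVaR.** Take \(\nu_+=0\) and \(\nu_-=U\). As in the calculation for partial expectation,

\[
\mathbb E\min\{W,0\}=-\frac23-\frac12\Bigl(\frac13-q\Bigr)=-\frac56+\frac q2.
\]

Enter this instance with probability \(1/2\), and otherwise stop with weight 0. The resulting total \(W'\) satisfies \(\Pr(W'<0)\le1/2\le\Pr(W'\le0)\). Its CVaR is therefore \(2\,\mathbb E\min\{W',0\}=-5/6+q/2\). The optimum is \(-3/4+F/16\).

**Completing the reductions.** For each objective, there is a fixed rational \(\vartheta\) such that the optimum minus \(\vartheta\) always has the sign of \(F\), or always has the sign of \(-F\). By Theorem 1, the optimum equals \(\vartheta\) if the program does not halt. The choice of \(\sigma\) determines on which side of \(\vartheta\) it lies if the program halts.

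One choice makes "optimum \(>\vartheta\)" equivalent to halting. The other makes "optimum \(\ge\vartheta\)" equivalent to non-halting. Together with Lemma 1, this proves Theorem 4 and the hardness claims in Theorem 3.

For membership, we use the result of [4] that maximal and minimal termination probabilities of a one-counter MDP are computable to any given positive additive error. Both strict comparisons with a rational are therefore r.e., and the non-strict comparison is co-r.e. ∎

### A.7 Proof of Theorem 5

Take \(\mathcal M\) from Theorem 1 with \(\lambda=1/8\), and write \(F=F_{1/8}\). Start at *load*, add an absorbing failure state, and use these probabilities.

| State | Outcomes | Environment 1 | Environment 2 |
|---|---|---|---|
| *load* | loop, enter \(o\), fail | \(\frac12,\ \frac12,\ 0\) | \(\frac14,\ \frac12,\ \frac14\) |
| \(s\in\mathcal S\) | follow \(\tau\), leave, fail | \(\frac14,\ \frac12,\ \frac14\) | \(\frac12,\ \frac12,\ 0\) |

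On leaving from \(s\), the policy is shown a coin toss with probability \((1+r(s))/2\). The coin shows heads with probability \(2/3\) in environment 1 and \(1/3\) in environment 2. Whether or not it is shown a coin, the policy then guesses the environment. A correct guess leads to the goal and an incorrect guess to failure.

Consider a history that leaves after \(n\) loops and \(j\) moves within \(\mathcal M\). Its probabilities in the two environments are \(P_1\omega\) and \(P_2\omega\), where

\[
P_1=\tfrac14\,2^{-n-2j},\qquad P_2=\tfrac14\,2^{-2n-j}.
\]

The common factor \(\omega\) comes from \(\tau\) and the policy. For fixed \(n\) and \(j\), it sums to 1 over these histories.

We first maximize the sum of the two success probabilities. Without the coin, the best guess contributes \(\omega\max\{P_1,P_2\}\). With the coin, it contributes

\[
\omega\Bigl(\max\{\tfrac23P_1,\tfrac13P_2\}+\max\{\tfrac13P_1,\tfrac23P_2\}\Bigr).
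\]

Since \(P_1/P_2=2^{n-j}\), these contributions agree when \(n\ne j\). When \(n=j\), the coin adds \(\omega\,8^{-n}/12\).

The sum of \(\max\{P_1,P_2\}\) over each of the ranges \(n>j\), \(n=j\), and \(n<j\) is \(2/7\). Optimizing as in Lemma 4, the largest sum of success probabilities is

\[
\frac67+\sum_{n\ge0}\frac{8^{-n}}{12}\cdot\frac{1+V_n(o)}2=\frac{19}{21}+\frac F{24}.
\]

The optimal average is thus \(19/42+F/48\).

Finally, start with a fair random choice between two disjoint copies of this instance, with the environments exchanged in the second copy. The minimum success probability is at most the average, which is at most \(19/42+F/48\). Using the same optimal policy in both copies attains this value in each environment. Theorem 1, applied with both signs \(\sigma\), completes the proof. ∎
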